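# An Approximation Scheme for Dynamic Assortment Planning Under Mixed Logit Preferences with Non-Vanishing Segment Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer stocks a limited number of units. A random number of customers then arrive one by one, and each chooses among the products still in stock. We give a deterministic polynomial-time approximation scheme (PTAS) for maximizing expected revenue when customers follow a mixture of Multinomial Logit (MNL) models in which every segment's share is at least a fixed constant. Prices, preference weights and the finitely supported demand distribution are arbitrary. For such mixtures with general prices, the best earlier guarantees were below 1/2 and required demand with an increasing failure rate.

The scheme extends to random-coefficients logit models with a fixed number of bounded features and a fixed exponential moment bound. For $K$ segments with arbitrary shares and tabulated demand, we obtain an $\Omega(1/K)$-approximation. The main tool is a stability theorem: a constant number of statistics, each a sum over products, determine the expected revenue up to a small error per customer.

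**Keywords:** Inventory management, mixed logit, stock-out substitution, approximation scheme.

## 1 Introduction

When a product sells out, some of the customers who wanted it buy something else. A stocking decision therefore generates a random sequence of shrinking assortments, and the value of each unit depends on everything stocked beside it. Choosing inventories in this setting is known as *dynamic assortment planning*, and goes back to Mahajan and van Ryzin (2001).

Aouad, Levi and Segev (2018) obtained the first constant-factor approximation for the capacitated problem under MNL choice. Their ratio is $0.122-\epsilon$, provided that the number of customers has an increasing failure rate (IFR). They asked for better ratios, for guarantees without IFR, and for computable upper bounds on the optimum. They also asked whether their approach extends to mixtures of MNL models with a fixed number of customer types.

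The last question matters for modeling. Under a single MNL model, the demand for a sold-out product is spread over the remaining options in proportion to their popularity, whether or not they resemble that product. Mixtures are the standard remedy (McFadden and Train 2000). However, they lose the structure on which greedy methods rely. Segments compete for the same units, and expected sales can fail to be submodular with only two segments.

### 1.1 Results and techniques

**Performance guarantees.** None of the following results assumes IFR, or any bound on price ratios.

- *Finite mixtures (Theorem 4.1).* Fix $\epsilon,\underline\lambda>0$, and suppose that every segment has share at least $\underline\lambda$. We compute a $(1-\epsilon)$-optimal inventory vector, together with the optimal value up to a factor $1\pm\epsilon$, in deterministic polynomial time. Preference weights are arbitrary, and the capacity may be written in binary.
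- *Random coefficients (Theorem A.1).* There is a PTAS for logit models with a fixed number of random coefficients on bounded features, under a fixed exponential moment bound. This includes Gaussian coefficients with bounded mean and covariance.
- *Arbitrary shares (Theorem B.1).* For any number $K$ of segments and any shares, there is an $\Omega(1/K)$-approximation. Its running time is polynomial in the input size and the largest demand value.

The exponent of the running time in the first result depends on $\epsilon$ and $\underline\lambda$ and is very large, so the contribution is theoretical. We do not obtain a PTAS for general mixtures whose shares tend to zero.

**The staircase theorem.** We represent each segment as reading through a random list of product requests. The state of the store is then a vector $z\in\mathbb R_+^K$ of reading positions. At a fixed $z$, the expected number of customers served, $\Phi(z)$, and the expected revenue, $\Psi(z)$, are sums over products. The difficulty is to predict the position reached after $t$ customers. A direct fluid-limit argument is inadequate, because one stock-out can change a segment's reading speed by an arbitrarily large factor.

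Theorem 3.1 shows that it suffices to check $\Phi$ at the corners of a staircase path with a constant number of steps. If these values are close to prescribed targets, then $\Psi$ at the last corner approximates the true revenue. The constants do not depend on the number of products, the weights or the inventory levels.

**From staircases to an algorithm.** For demand values comparable to the capacity, we guess staircases and impose their targets as knapsack constraints. For much larger demand, revenue is nearly separable across products. For much smaller demand, we show that an optimal solution can be modified to behave like a single static assortment. One dynamic program then handles all three ranges together.

### 1.2 Problem formulation

There are $n$ products with prices $r_i\ge0$. An inventory vector $U\in\mathbb Z_+^n$ is *feasible* if $\|U\|=\sum_iu_i\le C$, where $C\ge1$ is an integer. Its support is denoted by $S(U)$.

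**Consumption process.** Each customer independently belongs to segment $k\in[K]$ with probability $\lambda_k>0$. Segment $k$ has weights $w_{ki}\ge0$, and we write $w_k(S)=\sum_{i\in S}w_{ki}$. If $S$ is the set of products in stock, a customer of this segment buys one unit of $i\in S$ with probability $w_{ki}/(1+w_k(S))$. With the remaining probability she buys nothing. Define

$$\pi_i(S)=\sum_k\frac{\lambda_kw_{ki}}{1+w_k(S)},\qquad R_k(S)=\frac{\sum_{i\in S}r_iw_{ki}}{1+w_k(S)},\qquad R(S)=\sum_{i\in S}r_i\pi_i(S),$$

and let $R^*=\max_{|S|\le C}R(S)$.

**Objective function.** Let $F(U,t)$ be the expected revenue from $t$ customers. The number of customers $M$, called the demand, is independent of their preferences. We maximize $F(U)=\mathbb E[F(U,M)]$ over feasible $U$, and denote the optimum by $\mathrm{OPT}$. All data are rational and written in binary. The distribution of $M$ is given as a list of values and probabilities.

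**Notation.** We write $\lambda=(\lambda_1,\dots,\lambda_K)$, $\lambda(A)=\sum_{k\in A}\lambda_k$ and $w_i\cdot z=\sum_kw_{ki}z_k$. The coordinatewise maximum of two vectors is $x\vee y$. The vector $x|_A$ agrees with $x$ on $A$ and is zero elsewhere.

### 1.3 Related literature

**A single MNL model.** Aouad and Segev (2023) obtain a $(1-\epsilon)$-approximation for general demand. The exponent of their running time grows with the logarithm of the ratio between the extreme weights. Sun, Udwani and Shen (2024) obtain $0.474-\epsilon$ in polynomial time for deterministic demand, and list a constant factor for general demand as open. Sun and Udwani (2026) report further improvements by Zuo et al., to $1-1/e-\epsilon$ for deterministic demand and $1/2-\epsilon$ for IFR demand.

**Mixtures and general models.** Feldman, Zhang and Huang (2026), improving on a reduction of Fu et al., convert an $\alpha$-approximation for the static problem into a dynamic guarantee. They obtain $0.486\alpha$ for deterministic or Poisson demand and $0.4328\alpha$ for IFR demand. For fixed $K$, one can take $\alpha=1-\epsilon$ (Désir, Goyal and Zhang 2022). To our knowledge, these are the best previous guarantees for our problem. Feldman et al. also show that comparison with their fluid relaxation cannot give more than $1/2$.

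For equal prices and arbitrary demand, Sun and Udwani (2026) obtain $(1-1/e)^2$ under ranking-based choice. They also revisit an example of Aouad, Levi and Segev (2019) in which two rankings violate submodularity. By continuity, two MNL segments can do the same. Akchen et al. (2026) give an approximation scheme for a fluid model whose segments differ only in their no-purchase weights. It runs in polynomial time when weight ratios are bounded.

**Borrowed techniques.** The newsvendor bound and proportional stocking in Section 2.1 follow Aouad, Levi and Segev (2018). Representing logit choice by Poisson clocks is classical, and Sun and Udwani (2026) describe its use by Zhou et al. for stock-outs under a single MNL model. Guessing logit denominators before running a knapsack recursion comes from the static literature (Mittal and Schulz 2013, Désir et al. 2022). We also use the shifting idea of Hochbaum and Maass (1985). Lemma 3.2 is in the spirit of Kuznetsov's (1976) error estimate for conservation laws.

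## 2 Preliminaries

### 2.1 Consequences of substitutability

A choice model is *substitutable* if $\pi_i(S')\ge\pi_i(S)$ whenever $i\in S'\subseteq S$. Every mixture of MNL models has this property, and nothing else is used in this subsection. Note first that every feasible $U$ satisfies

$$0\le F(U,t+1)-F(U,t)\le R^*.\tag{1}$$

**Lemma 2.1.** *Let $\pi$ be substitutable and let $\alpha\in[0,1]$. If $\pi'_i(S)\ge\alpha\pi_i(S)$ for all $S$ and $i\in S$, then $F^{\pi'}(U,t)\ge\mathbb E[F^\pi(U,\mathrm{Bin}(t,\alpha))]$.*

*Proof.* Run two stores for $t$ periods. The $\pi'$-store receives a customer in every period, and the $\pi$-store receives one with probability $\alpha$. We maintain that the $\pi'$-store has weakly less remaining inventory of every product. Its assortment $S'$ is then contained in the other store's assortment $S$, so $\alpha\pi_i(S)\le\pi'_i(S')$ for $i\in S'$. We can therefore couple the period so that whenever the $\pi$-store sells a product in $S'$, the other store sells it too. This preserves the invariant. ∎

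Suppose that $S(U)\subseteq S$. Comparing with the model whose purchase probabilities stay fixed at $\pi_i(S)$ gives the newsvendor bound

$$F(U,t)\ge\sum_{i\in S}r_i\,\mathbb E\big[\min\{u_i,\mathrm{Bin}(t,\pi_i(S))\}\big].\tag{2}$$

Moreover, $(x-u)^+\le x(x-1)/(2u)$ for integers $x\ge0$ and $u\ge1$. Hence

$$\mathbb E[\min\{u,\mathrm{Bin}(t,p)\}]\ge tp\Big(1-\frac{tp}{2u}\Big).\tag{3}$$

We will measure additive errors against $\Lambda=R^*\,\mathbb E[\min\{M,C\}]$.

**Lemma 2.2.** $\Lambda\le4\,\mathrm{OPT}$.

*Proof.* Let $S$ attain $R^*$, and take $\lceil C\pi_i(S)\rceil$ units of each $i\in S$. There are at most $2C$ units, so they can be split into feasible vectors $U_1$ and $U_2$. Apply (2) to each vector with $\min\{t,C\}$ customers. Since $\min\{u,x\}$ is subadditive in $u$, inequality (3) gives $F(U_1,t)+F(U_2,t)\ge\min\{t,C\}R^*/2$. Now average over $M$. ∎

### 2.2 Request lists

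For $k\in[K]$ and $0\le i\le n$, let $N_{ki}$ be independent Poisson processes on $[0,\infty)$ with rates $w_{ki}$. Index $0$ is the no-purchase option, with $w_{k0}=1$. The points of $N_{k0},\dots,N_{kn}$ form *list $k$*. For a product $i$ and a position $z\in\mathbb R_+^K$, let $N_i(z)=\sum_kN_{ki}(z_k)$.

Start at $Z(0)=0$, and consider an infinite sequence of customers. A customer of segment $k$ advances coordinate $k$ to the next point of list $k$ that belongs to option $0$ or to a product in stock. She chooses that option. By memorylessness, her choice has the required MNL probabilities.

Let $Z(t)$ be the position after $t$ customers. Only requests for unavailable products are skipped, so exactly $\min\{u_i,N_i(Z(t))\}$ units of product $i$ have been sold by then. Define

$$\hat\Phi_U(z)=\sum_kN_{k0}(z_k)+\sum_{i\in[n]}\min\{u_i,N_i(z)\},\qquad\hat\Psi_U(z)=\sum_{i\in[n]}r_i\min\{u_i,N_i(z)\}.$$

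Then

$$\hat\Phi_U(Z(t))=t,\qquad\mathbb E[\hat\Psi_U(Z(t))]=F(U,t).\tag{4}$$

Let $\sigma(u,\mu)=\mathbb E[\min\{u,X\}]$, where $X$ is Poisson with mean $\mu$. At a deterministic position $z$, the two functions above have expectations

$$\Phi_U(z)=\sum_kz_k+\sum_i\sigma(u_i,w_i\cdot z),\qquad\Psi_U(z)=\sum_ir_i\,\sigma(u_i,w_i\cdot z).$$

We omit the subscript $U$ when it is fixed. The next two statements are proved in Appendix C.

**Claim 2.3.** *The function $\sigma$ is non-decreasing, concave and 1-Lipschitz in each argument, and vanishes when either argument is zero. For $u\ge1$,*

$$\Big(1-\frac1{2\sqrt u}\Big)\min\{u,\mu\}\le\sigma(u,\mu)\le\min\{u,\mu\},\qquad\mathrm{Var}(\min\{u,X\})\le2\sigma(u,\mu).$$

**Lemma 2.4.** *Suppose that all shares are at least $\underline\lambda$, and let $\epsilon\in(0,1)$. If $U$ is feasible and $t\ge8K^2C/(\underline\lambda\epsilon^2)$, then*

$$(1-\epsilon)\Psi_U(t\lambda)\le F(U,t)\le\Psi_U(t\lambda).$$

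**Diminishing increments.** Call $G:\mathbb R_+^K\to\mathbb R$ *diminishing* if it is non-decreasing, $G(0)=0$, and

$$G(p'\vee q)-G(p\vee q)\le G(p')-G(p)\qquad\text{for all }p\le p'\text{ and all }q.\tag{5}$$

Taking $p=0$ shows that $G(p'\vee q)\le G(p')+G(q)$.

Both $\hat\Phi$ and $\Phi$ are diminishing. Indeed, each summand of $\hat\Phi$ is a concave non-decreasing function of a count of points. From $p\vee q$ to $p'\vee q$, this count starts weakly higher and grows by weakly less than it does from $p$ to $p'$. Taking expectations gives the claim for $\Phi$.

## 3 The Staircase Theorem

A *staircase with $B$ rounds* is a sequence $0=y^0\le y^1\le\dots\le y^{BK}$ in $\mathbb R_+^K$ in which step $aK+k$ changes only coordinate $k$, for $0\le a<B$ and $k\in[K]$. Given a horizon $t$, the corresponding targets are

$$t_{aK+k}=(a+\lambda_1+\dots+\lambda_k)\cdot\frac tB.$$

The staircase *$\gamma$-fits* $(U,t)$ if $|\Phi_U(y^j)-t_j|\le\gamma t$ for every $j\ge1$. A $0$-fitting staircase always exists, since $\Phi_U$ is continuous and increases without bound in each coordinate.

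Let $\rho_U$ be the maximum of $R_k(S)$ over $k\in[K]$ and $S\subseteq S(U)$.

**Theorem 3.1.** *For every $K$ and $\eta\in(0,1)$, there are integers $B,t_0\ge1$ and a number $\gamma\in(0,\eta)$ with the following property. Consider any instance with $K$ segments, any inventory vector $U$ and any integer $t\ge t_0$. If a staircase with $B$ rounds $\gamma$-fits $(U,t)$ and ends at $y$, then*

$$|F(U,t)-\Psi_U(y)|\le\eta\,t\,\rho_U.$$

The positions $y$ and $Z(t)$ may be far apart. We show instead that $\hat\Phi(y\vee Z(t))$ is close to $t$, which means that almost the same units have been sold at the two positions.

### 3.1 Comparing two paths

A sequence $0=x^0\le x^1\le\cdots$ is an *$(h,\delta)$-path* for $G$ if every step $a$ and every $A\subseteq[K]$ satisfy

$$G(x^{a+1})-G\big(x^a\vee x^{a+1}|_{A^c}\big)\le\lambda(A)h+\delta.\tag{6}$$

In words, once the other segments have completed their moves, the segments in $A$ need at most about $\lambda(A)h$ customers to complete theirs.

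**Lemma 3.2.** *Let $G$ be diminishing, let $h,\delta\ge0$, and let $B=L^2$ for an integer $L\ge1$. If $x^0,\dots,x^B$ and $\tilde x^0,\dots,\tilde x^{2B}$ are $(h,\delta)$-paths for $G$, then*

$$G(x^B\vee\tilde x^B)\le\Big(1+\frac{4K}L\Big)Bh+3B\delta.$$

*Proof.* Say that a pair of steps $(a,b)$ is *tied in coordinate $k$* if $x_k^{a+1}>\tilde x_k^b$ and $\tilde x_k^{b+1}>x_k^a$. Two distinct pairs tied in coordinate $k$ cannot have the same sum. Otherwise, we could label them so that $a<a'$ and $b>b'$, and obtain

$$x_k^{a+1}>\tilde x_k^b\ge\tilde x_k^{b'+1}>x_k^{a'}\ge x_k^{a+1}.$$

Thus at most $3KB$ pairs are tied in some coordinate. It follows that for some shift $m\in\{0,\dots,L-1\}$, at most $3KB/L$ of the pairs $(a,a+m)$ with $0\le a<B$ are tied.

Let $g_a=G(x^a\vee\tilde x^{a+m})$. By (6) with $A=[K]$, each step of either path raises $G$ by at most $h+\delta$. Hence $g_0\le L(h+\delta)$, and two applications of (5) give $g_{a+1}-g_a\le2h+2\delta$ for every $a$.

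Now suppose that $(a,b)$ is not tied in any coordinate, where $b=a+m$. Let $A=\{k:\tilde x_k^{b+1}\le x_k^a\}$. For $k\notin A$, we must have $x_k^{a+1}\le\tilde x_k^b$. Therefore the vectors

$$p=x^a\vee x^{a+1}|_{A^c},\qquad\tilde p=\tilde x^b\vee\tilde x^{b+1}|_A$$

satisfy $p\vee\tilde p=x^a\vee\tilde x^b$. Applying (5) twice and then (6),

$$g_{a+1}-g_a\le\big[G(x^{a+1})-G(p)\big]+\big[G(\tilde x^{b+1})-G(\tilde p)\big]\le\lambda(A)h+\lambda(A^c)h+2\delta=h+2\delta.$$

Summing over $a$ yields

$$G(x^B\vee\tilde x^B)\le g_B\le L(h+\delta)+B(h+2\delta)+\frac{3KB}Lh,$$

which implies the stated bound. ∎

### 3.2 Uniform concentration

Let $\phi_k(x)=\Phi(xe_k)$, where $e_k$ is the $k$-th unit vector. This function is continuous and strictly increasing from $0$ to $\infty$. Define

$$\mathcal B=\{z\in\mathbb R_+^K:\phi_k(z_k)\le4t\text{ for all }k\},\qquad\Delta=\sup_{z\in\mathcal B}|\hat\Phi(z)-\Phi(z)|.$$

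**Lemma 3.3.** *For every integer $\ell\ge1$, we have $\mathbb E[\Delta]\le4Kt/\ell+\sqrt{8Kt(\ell+1)^K}$.*

*Proof.* In coordinate $k$, take the $\ell+1$ points at which $\phi_k$ equals $0,4t/\ell,\dots,4t$, and form the product grid. By (5), applied one coordinate at a time, $\Phi$ grows by at most $4Kt/\ell$ across a grid cell. Both $\Phi$ and $\hat\Phi$ are monotone, so $\Delta$ is at most $4Kt/\ell$ plus the largest deviation at a grid point.

The summands of $\hat\Phi(z)$ are independent. By Claim 2.3, $\mathrm{Var}(\hat\Phi(z))\le2\Phi(z)\le8Kt$ for $z\in\mathcal B$. The expected largest deviation on the grid is at most the square root of the sum of these variances. ∎

### 3.3 From units to revenue

A few units may carry very high prices. The next lemma shows that, in expectation, each additional customer is still worth at most $\rho_U$.

**Lemma 3.4.** *Let $y\in\mathbb R_+^K$ be deterministic, and let $W=y\vee Z(t)$. Then*

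$$0\le\mathbb E[\hat\Psi(W)]-F(U,t)\le\rho_U\big(\mathbb E[\hat\Phi(W)]-t\big),$$

$$0\le\mathbb E[\hat\Psi(W)]-\Psi(y)\le\rho_U\big(\mathbb E[\hat\Phi(W)]-\Phi(y)\big).$$

*Proof.* The lower bounds follow from monotonicity. For the upper bounds, consider an observer who knows the customers' segments and has read the lists up to some position. In one *move*, she picks a list $k$ and reads further, up to a stopping time of finite mean. By the strong Markov property, the unread parts of the lists remain independent Poisson processes after each move.

During a move, let $S=\{i:N_i(z)<u_i\}$, where $z$ is the current position. The compensator of $\hat\Phi$ grows at rate $1+w_k(S)$. That of $\hat\Psi$ grows at rate

$$\sum_{i\in S}r_iw_{ki}=R_k(S)\,(1+w_k(S))\le\rho_U\,(1+w_k(S)).$$

Both rates are bounded. By optional stopping, the expected increase of $\hat\Psi$ during a move is at most $\rho_U$ times that of $\hat\Phi$.

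For the first inequality, the observer follows the customers to $Z(t)$, and then reaches $W$ in $K$ further moves. We apply the bound to these $K$ moves and use (4).

For the second, she first reads up to $y$. She then passes from $y\vee Z(s-1)$ to $y\vee Z(s)$ for $s=1,\dots,t$. At stage $s$, she knows $Z(s-1)$ and the products then in stock. Customer $s$ stops either in the part already read, or at the first unread point of an option available to her. Each stage is therefore a move, possibly of length zero, and we apply the bound to these $t$ moves. ∎

**Concluding the proof of Theorem 3.1.** Set $L=\lceil32K/\eta\rceil$, $B=L^2$, $\gamma=\eta/(48KB)$ and $h=t/B$. We compare the sequences

$$x^a=y^{aK}\quad(0\le a\le B),\qquad\tilde x^a=Z(\lfloor ah\rfloor)\quad(0\le a\le2B).$$

The first is an $(h,2K\gamma t)$-path for $\Phi$. To see this, fix $a$ and $A$, and join each corner of round $a$ with $q=x^{a+1}|_{A^c}$. Steps in coordinates outside $A$ then have no effect. By (5), the step in a coordinate $k\in A$ raises $\Phi$ by at most $\lambda_kh+2\gamma t$. Summing gives (6).

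Let $n_{ak}$ be the number of segment-$k$ customers with index in $(\lfloor ah\rfloor,\lfloor(a+1)h\rfloor]$. The same argument, applied one customer at a time, gives

$$\hat\Phi(\tilde x^{a+1})-\hat\Phi\big(\tilde x^a\vee\tilde x^{a+1}|_{A^c}\big)\le\sum_{k\in A}n_{ak}.$$

Let $\Delta'=\sum_{a<2B}\sum_k|n_{ak}-\lambda_kh|$. The counts are binomial, so $\mathbb E[\Delta']\le2BK(1+\sqrt{t+1})$.

The staircase lies in $\mathcal B$, since $\Phi(y)\le2t$. Suppose that $\Delta<2t$. Then $Z(2t)$ also lies in $\mathcal B$, for otherwise some axis point below $Z(2t)$ would have $\Phi=4t$ and $\hat\Phi\le2t$. Consequently, $\tilde x$ is an $(h,2\Delta+\Delta')$-path for $\Phi$. With $W=y\vee Z(t)\in\mathcal B$, Lemma 3.2 gives

$$\hat\Phi(W)\le\Big(1+\frac{4K}L\Big)t+3B(2K\gamma t+2\Delta+\Delta')+\Delta\le\Big(1+\frac\eta4\Big)t+(6B+1)\Delta+3B\Delta'.$$

The final bound also holds when $\Delta\ge2t$, because then $\hat\Phi(W)\le\hat\Phi(y)+t\le3t+\Delta\le t+2\Delta$.

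In Lemma 3.3, choose $\ell$ large and then $t_0$ large, both depending only on $K$ and $\eta$. For $t\ge t_0$, the last two terms then have total expectation at most $\eta t/4$. Thus $\mathbb E[\hat\Phi(W)]\le(1+\eta/2)t$. Since $\Phi(y)\ge(1-\gamma)t$, Lemma 3.4 places both $F(U,t)$ and $\Psi(y)$ in an interval of length $\eta t\rho_U$ ending at $\mathbb E[\hat\Psi(W)]$. ∎

## 4 The Approximation Scheme

**Theorem 4.1.** *Fix $\epsilon,\underline\lambda>0$. For mixtures of MNL models in which every share is at least $\underline\lambda$, a deterministic polynomial-time algorithm returns a feasible $U$ with $F(U)\ge(1-\epsilon)\mathrm{OPT}$. It also returns a number within a factor $1\pm\epsilon$ of $\mathrm{OPT}$.*

It suffices to prove these guarantees with $O(\epsilon)$ in place of $\epsilon$, for rational $\epsilon\le1/50$ and rational $\underline\lambda$. Since $K\le1/\underline\lambda$, all constants below depend only on $\epsilon$ and $\underline\lambda$.

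### 4.1 Overview of the algorithm

**Parameters.** Let

$$c=\Big\lceil\frac{8K^2}{\underline\lambda\epsilon^2}\Big\rceil,\qquad T=cC,\qquad\eta=\frac{\epsilon\underline\lambda}c.$$

Take $B,\gamma,t_0$ from Theorem 3.1, and set $\kappa=\gamma/16$, $\theta=\epsilon\kappa$ and $J=\lceil1/\epsilon\rceil$. Note that $\kappa\le\epsilon/16$. Every feasible $U$ has $\rho_U\le R^*/\underline\lambda$, so

$$\eta t\max\{\rho_U,R^*\}\le\epsilon R^*\min\{t,C\}\qquad\text{for }t\le T.\tag{7}$$

**Preliminary step: small capacity.** If $C<t_0/\theta^J$, we enumerate the at most $(n+1)^C$ feasible vectors. For $t\le T$, the value $F(U,t)$ is computed exactly by a recursion of constant size. For $t>T$, we use Lemma 2.4, evaluating $\sigma$ as in Section 4.2. This estimates every $F(U)$ within a factor $1\pm O(\epsilon)$. From now on, assume that $C\ge t_0/\theta^J$.

**Discarding a range of demand.** The intervals $(\theta^{j+1}C,\theta^jC)$ for $0\le j<J$ are disjoint. We can therefore compute one of them, $(\tau,\tau')$, such that

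$$\mathbb E[\min\{M,C\};\ \tau<M<\tau']\le\epsilon\,\mathbb E[\min\{M,C\}].\tag{8}$$

Let $P=\lceil\tau/\epsilon\rceil$. Then $t_0\le\tau=\theta\tau'\le\kappa\tau'$, $\tau'\le C$ and $P\le2\kappa\tau'$.

Let $\mathcal T$ consist of the numbers $\lceil(1+\eta)^j\tau'\rceil\le T$ with $j\ge0$. This set has constant size. For an integer $t\in[\tau',T]$, let $t^-$ be the largest element of $\mathcal T$ not exceeding $t$, so that $t-t^-\le\eta t$.

**Guessing.** Let $w_{\max}$ be the largest weight, and let $\zeta=\kappa/(K(1+nw_{\max}))$. The grid $\Gamma$ consists of $0$ and the numbers $\zeta(1+\kappa)^j\le T$ with $j\ge0$. A *guess* specifies:

- for each $t\in\mathcal T$, a staircase with $B$ rounds and coordinates in $\Gamma$;
- for each $k$, a power $D_k$ of $1+\epsilon$ between $1$ and $(1+\epsilon)(1+nw_{\max})$.

There are polynomially many guesses.

**Surrogate objective.** Fix a guess. For $\tau'\le t\le T$, let $y(t)$ be the endpoint of the staircase guessed for $t^-$. For $t>T$, let $y(t)=t\lambda$. With $\bar m=\mathbb E[M;\,M\le\tau]$, define

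$$V(U)=\bar m\sum_{i\in S(U)}r_i\sum_k\frac{\lambda_kw_{ki}}{D_k}+\mathbb E\big[\Psi_U(y(M));\ M\ge\tau'\big].$$

This function has the form $\sum_iV_i(u_i)$, where each $V_i$ is non-decreasing and concave on $\mathbb Z_+$, and $V_i(0)=0$.

The *allowed levels* are $0$ and the numbers $\lceil(1+\kappa)^j\rceil\le C$ with $j\ge0$. We use two versions of the constraints.

| | $U$ is *tight* | $U$ is *loose* |
|---|---|---|
| Total inventory | at most $C-2P$, using allowed levels | at most $C-P$ |
| $1+w_k(S(U))$, for each $k$ | at most $D_k$ | at most $(1+\epsilon)D_k$ |
| Staircase for each $t\in\mathcal T$ | $8\kappa$-fits $(U,t)$ | $14\kappa$-fits $(U,t)$ |

The following lemmas are proved in the next three subsections.

**Lemma 4.2.** *For each guess, a polynomial-time procedure either fails, or returns a loose $U$ and a number $\tilde V$ within a factor $1\pm\kappa$ of $V(U)$. If a tight vector exists, the procedure does not fail, and $\tilde V\ge(1-\kappa)V(U')$ for every tight $U'$.*

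**Lemma 4.3.** *From any loose $U$, one can compute in polynomial time a feasible $U^+$ with $F(U^+)\ge(1-2\epsilon)V(U)-\epsilon\Lambda$.*

**Lemma 4.4.** *For some guess, there is a tight $U$ with $V(U)\ge(1-18\epsilon)\mathrm{OPT}$.*

**Concluding the proof of Theorem 4.1.** Run the procedure on all guesses, and keep the output $U$ with the largest $\tilde V$. Lemmas 4.2 and 4.4 give $V(U)\ge(1-19\epsilon)\mathrm{OPT}$. By Lemmas 4.3 and 2.2,

$$\mathrm{OPT}\ge F(U^+)\ge(1-2\epsilon)V(U)-4\epsilon\,\mathrm{OPT}\ge(1-25\epsilon)\mathrm{OPT}.$$

The same chain gives $V(U)\le(1+O(\epsilon))\mathrm{OPT}$. The algorithm returns $U^+$ and $\tilde V$. ∎

### 4.2 Optimizing the surrogate

*Proof of Lemma 4.2.* We can compute $\sigma(u,\mu)$ within a factor $1\pm\kappa$ in polynomial time. For $u\ge\kappa^{-2}$, Claim 2.3 allows us to use $\min\{u,\mu\}$. For smaller $u$, we evaluate

$$\sigma(u,\mu)=u-e^{-\mu}\sum_{j<u}(u-j)\frac{\mu^j}{j!}$$

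to absolute accuracy $\kappa\min\{u,\mu\}/2$. These values define a separable approximation $\tilde V(\cdot)$ of $V(\cdot)$.

There are constantly many constraints, and each involves a sum of non-negative contributions from the products. Round every contribution down, as follows:

- inventory levels, to multiples of $P/n$;
- weights $w_{ki}$, to multiples of $\epsilon D_k/n$;
- computed values of $\sigma$ at corners of the staircase for $t$, to multiples of $\kappa t/n$.

*Accept* a vector of allowed levels if its rounded sums satisfy the tight inventory and weight bounds, and every computed corner value is within $11\kappa t$ of its target.

Each rounded partial sum of an accepted vector takes one of $O(n)$ values. For the inventory sum, this holds because $C/P$ is bounded by a constant. A dynamic program over the products, whose state is the vector of partial sums, therefore maximizes $\tilde V$ over accepted vectors in polynomial time.

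A computed corner value differs from the true value $\Phi$ by at most $\kappa\Phi+\kappa t$. For tight vectors and for accepted vectors, we have $\Phi\le2t$, so this difference is at most $3\kappa t$. Rounding changes the other sums by at most $P$ and $\epsilon D_k$, respectively. Hence every tight vector is accepted, and every accepted vector is loose. ∎

### 4.3 Converting the surrogate into revenue

*Proof of Lemma 4.3.* Let $S=S(U)$. Set $u_i^+=\max\{u_i,\lceil\tau\pi_i(S)/\epsilon\rceil\}$ for $i\in S$, and $u_i^+=0$ otherwise. Since $u_i\ge1$ on $S$, product $i$ gains at most $\tau\pi_i(S)/\epsilon$ units. At most $P$ units are added in total, so $U^+$ is feasible.

*Small demand.* For $t\le\tau$, inequalities (2) and (3) give

$$F(U^+,t)\ge\Big(1-\frac\epsilon2\Big)tR(S)\ge(1-2\epsilon)\,t\sum_{i\in S}r_i\sum_k\frac{\lambda_kw_{ki}}{D_k}.$$

*Intermediate demand.* The added units raise $\Phi$ by at most $P\le2\kappa\tau'$ at every position. Each guessed staircase therefore fits $U^+$ with tolerance $16\kappa=\gamma$. For $\tau'\le t\le T$, Theorem 3.1 and (7) give

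$$F(U^+,t)\ge F(U^+,t^-)\ge\Psi_{U^+}(y(t))-\epsilon R^*\min\{t,C\}.$$

*Large demand.* For $t>T$, Lemma 2.4 gives $F(U^+,t)\ge(1-\epsilon)\Psi_{U^+}(y(t))$.

The lemma follows by using $\Psi_{U^+}\ge\Psi_U$ and averaging over $M$. ∎

### 4.4 Competing against the optimal inventory

*Proof of Lemma 4.4.* Let $U^*$ be optimal.

**Step 1: Choosing the staircases.** For each $t\in\mathcal T$, take a staircase that $0$-fits $(U^*,t)$. Its coordinates are at most $t$, and we round them down to $\Gamma$. A corner $y$ and its rounded version $y'$ satisfy $y_k\le(1+\kappa)y'_k+\zeta$. The function $\Phi_{U^*}$ is concave, vanishes at zero, and has partial derivatives at most $1+nw_{\max}$. Hence

$$\Phi_{U^*}(y')\le\Phi_{U^*}(y)\le(1+\kappa)\Phi_{U^*}(y')+\kappa.$$

The rounded staircase thus $2\kappa$-fits $(U^*,t)$, and we use it in the guess.

For $\tau'\le t\le T$, combining (1), (7) and Theorem 3.1 gives

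$$F(U^*,t)\le\Psi_{U^*}(y(t))+2\epsilon R^*\min\{t,C\}.$$

Using Lemma 2.4 for $t>T$, and (1) and (8) for the discarded range, we obtain

$$\mathrm{OPT}\le\mathbb E[F(U^*,M);\,M\le\tau]+\mathbb E[\Psi_{U^*}(y(M));\,M\ge\tau']+3\epsilon\Lambda.\tag{9}$$

**Step 2: Fixing one assortment for small demand.** If $\bar m>0$, draw an index $\nu\in\{1,\dots,\lfloor\tau\rfloor\}$ with $\Pr[\nu=s]=\Pr[s\le M\le\tau]/\bar m$. If $\bar m=0$, let $\nu=1$. In an independent run of the process from $U^*$, let $S$ be the assortment seen by customer $\nu$. Then

$$\bar m\,\mathbb E[R(S)]=\mathbb E[F(U^*,M);\,M\le\tau].$$

In this run, all units of products outside $S$ were sold to the first $\lfloor\tau\rfloor$ customers. There are at most $\tau$ such units, and their total price $X=\sum_{i\notin S}r_iu_i^*$ has $\mathbb E[X]\le\tau R^*$. Since $\tau=\theta\tau'$ and $\tau'\le C$, it follows that $\Pr[M\ge\tau']\,\mathbb E[X]\le\theta\Lambda\le\epsilon\Lambda$. We can therefore fix an outcome in which

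$$\bar mR(S)-\Pr[M\ge\tau']\,X\ge\mathbb E[F(U^*,M);\,M\le\tau]-\epsilon\Lambda.\tag{10}$$

Let $U'$ be the restriction of $U^*$ to $S$. Complete the guess by rounding each $1+w_k(S)$ up to a power $D_k$ of $1+\epsilon$. We have $\Psi_{U'}\ge\Psi_{U^*}-X$ everywhere, so (9), (10) and Lemma 2.2 give

$$(1+\epsilon)V(U')\ge\mathrm{OPT}-4\epsilon\Lambda\ge(1-16\epsilon)\mathrm{OPT}.$$

**Step 3: Making the vector tight.** By separability and concavity, any vector with $m$ units has a unit whose removal costs at most a $1/m$ fraction of $V$. Remove such units from $U'$ until at most $C-2P$ remain. The retained fractions telescope, so we keep at least a fraction $1-2P/C\ge1-4\kappa$ of $V$.

Next, round each coordinate down to an allowed level, and call the result $U$. By concavity, this retains at least a $1-\kappa$ fraction of both $V$ and $\Phi$. Since $5\kappa\le\epsilon$, we have $V(U)\ge(1-18\epsilon)\mathrm{OPT}$.

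The inventory and weight constraints hold by construction. At a corner of the staircase for $t$, every modification has weakly decreased $\Phi$ from its target. The total decrease is at most

$$2\kappa t+\tau+2P+\kappa t\le8\kappa t.$$

Hence $U$ is tight. ∎

## 5 Concluding Remarks

**Upper bounds.** For mixtures with shares bounded below, Theorem 4.1 yields an upper bound on the optimum that is accurate to any fixed relative error. It requires neither simulation nor an evaluation oracle.

**Open questions.** Is there a PTAS for a fixed number of segments with arbitrary shares? Theorem 3.1 does not restrict the shares. However, a very rare segment that buys very expensive products can make $\rho_U$ much larger than $R^*$. Such a segment also consumes inventory on its own time scale. It would also be useful to know whether the staircase constraints, with a small number of rounds, lead to a practical integer program.

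## A Random-Coefficients Logit

Each product now has a base weight $v_i\ge0$ and a feature vector $x_i\in\mathbb R^d$ with $\|x_i\|_2\le1$. Each customer independently draws $\beta\in\mathbb R^d$ and follows the MNL model $\pi^\beta$ with weights $v_ie^{\beta\cdot x_i}$. The resulting choice model is $\pi=\mathbb E[\pi^\beta]$. We assume that the probability that $\beta$ lies in a given rational box can be computed to any fixed additive accuracy in polynomial time.

**Theorem A.1.** *Fix $d$ and $Q$. Dynamic assortment planning admits a deterministic PTAS for the models above that satisfy $\mathbb E[e^{3\|\beta\|_2}]\le Q$.*

We first bound the effect of losing a small fraction of the customers. Below, $\pi_0(S)$ is the no-purchase probability.

**Lemma A.2.** *Let $\pi$ be substitutable. Suppose that all its choice probabilities, including $\pi_0$, are within a factor $H\ge1$ of those of an MNL model with weights $v_i$. Then, for every feasible $U$ and $\xi\in[0,1]$,*

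$$\mathbb E[F(U,\mathrm{Bin}(M,1-\xi))]\ge F(U)-20H^3\xi\,\mathrm{OPT}.$$

*Proof.* The assumption gives $v_i\pi_0(S)/H^2\le\pi_i(S)\le Hv_i$ for $i\in S$. Let $q_i$ be the probability that $i$ is in stock after $s>C$ customers. Then

$$F(U,s+1)-F(U,s)\le H\sum_ir_iv_iq_i.$$

The expected sales of $i$ to the first $s$ customers are at least $v_i/H^2$ times the expected number of them who find $i$ in stock and buy nothing. This expected number is at least $(s-C)q_i$. Consequently,

$$F(U,s+1)-F(U,s)\le\frac{H^3F(U,s)}{s-C}.$$

For $t\ge4C$ and $t/2\le b\le t$, summing over $s$ gives

$$F(U,t)-F(U,b)\le4H^3\,\frac{t-b}t\,F(U,t).$$

This inequality is trivial for $b<t/2$. The expected loss from thinning $t\ge4C$ customers is thus at most $4H^3\xi F(U,t)$. For $t<4C$, it is at most $4\xi R^*\min\{t,C\}$ by (1). Averaging over $M$ and applying Lemma 2.2 completes the proof. ∎

*Proof of Theorem A.1.* The probabilities of $\pi^\beta$ and $\pi^{\beta'}$ differ by a factor of at most $e^{2\|\beta-\beta'\|_2}$. Let $\pi^{\mathbf 0}$ be the model with $\beta=0$. The moment bound and Jensen's inequality give $\pi^{\mathbf 0}/Q\le\pi\le Q\pi^{\mathbf 0}$.

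Fix a small $\omega>0$. By Markov's inequality, a cube whose size depends only on $Q$ and $\omega$ contains $\beta$ with probability at least $1-\omega$. Split it into a constant number $N$ of cells of diameter at most $\omega$. Estimate each cell's probability to within $\omega^2/N$, and keep the cells whose estimate is at least $\omega/N$.

The discarded region has probability at most $3\omega$. By Hölder's inequality, its contribution to any $\pi_i(S)$ is at most

$$Q^{2/3}(3\omega)^{1/3}\pi_i^{\mathbf 0}(S)\le Q^2(3\omega)^{1/3}\pi_i(S).$$

Create one segment for each retained cell. Its weights are those of the cell's center, rounded to rationals within a factor $1\pm\omega$. Its share is the normalized probability estimate. The resulting mixture $\hat\pi$ has all shares at least $\omega/(2N)$.

Given $\xi\in(0,1/2)$, a sufficiently small $\omega$, depending only on $Q$ and $\xi$, ensures that $\hat\pi\ge(1-\xi)\pi$ and $\pi\ge(1-\xi)\hat\pi$ for every option and assortment. Both models then satisfy Lemma A.2 with $H=2Q$. Choose $\xi=\epsilon/(20H^3)$. Lemmas 2.1 and A.2 give, for every feasible $U$,

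$$F^{\hat\pi}(U)\ge F^\pi(U)-\epsilon\,\mathrm{OPT}^\pi,\qquad F^\pi(U)\ge F^{\hat\pi}(U)-\epsilon\,\mathrm{OPT}^{\hat\pi}.$$

Applying Theorem 4.1 to $\hat\pi$ therefore yields a vector with

$$F^\pi(U)\ge(1-2\epsilon)\mathrm{OPT}^{\hat\pi}\ge(1-3\epsilon)\mathrm{OPT}^\pi.\qquad∎$$

## B $\Omega(1/K)$-Approximation for Arbitrary Shares

**Theorem B.1.** *For mixtures of $K$ MNL models with arbitrary shares, there is a deterministic $\Omega(1/K)$-approximation. Its running time is polynomial in the input size, including $K$, and in the largest value of $M$.*

The dependence on $K$ is nearly optimal. Even for one customer, no ratio $\Omega(1/K^{1-\delta})$ with fixed $\delta>0$ is achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Désir et al. 2022).

*Proof.* Let instance $k$ contain only segment $k$, with demand $M_k\sim\mathrm{Bin}(M,\lambda_k)$. Denote its revenue function, optimum and static optimum by $F^k$, $\mathrm{OPT}_k$ and $R_k^*$. Lemma 2.1 gives $F(U)\ge F^k(U)$ for every $U$.

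Now stock an optimal $U^*$ in the original instance. Condition on $M$ and on the customers' segments, and suppose that $m$ customers belong to segment $k$. The expected revenue from them is at most $mR_k^*$. When $m<32C$, this is at most $32R_k^*\min\{m,C\}$.

These customers never read beyond the $m$-th point of $N_{k0}$. That point has mean $m$ and is independent of the product requests. By concavity, the expected revenue from them is also at most $\sum_ir_i\sigma(u_i^*,w_{ki}m)$. When $m\ge32C$, this is at most $2F^k(U^*,m)$, by Lemma 2.4 with one segment and $\epsilon=1/2$.

Averaging and applying Lemma 2.2 gives $\mathrm{OPT}\le130\sum_k\mathrm{OPT}_k$. It remains to run Theorem 4.1 with a fixed accuracy on each single-segment instance, and to return the solution whose estimated optimum is largest. ∎

## C Additional Proofs

### C.1 Proof of Claim 2.3

The first assertions follow from $\sigma(u+1,\mu)-\sigma(u,\mu)=\Pr[X>u]$ and $\partial\sigma/\partial\mu=\Pr[X<u]$. The upper bound on $\sigma$ is immediate. When $\mu=u$,

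$$u-\sigma(u,u)=\tfrac12\,\mathbb E|X-u|\le\tfrac12\sqrt u.$$

The lower bound extends to $\mu>u$ by monotonicity, and to $\mu<u$ by concavity.

The variable $\min\{u,X\}$ is a 1-Lipschitz function of $X$, so its variance is at most $\mu$. The variance is also at most $\mathbb E[((u-X)^+)^2]$, which is non-increasing in $\mu$ and is at most $u$ when $\mu=u$. Thus the variance is at most $\min\{u,\mu\}\le2\sigma(u,\mu)$. ∎

### C.2 Proof of Lemma 2.4

Let $n_k$ be the number of segment-$k$ customers among the first $t$. Let $Y_k^+$ be the position of point number $n_k$ of $N_{k0}$, and let $Y_k^-$ be that of point number $(n_k-C)^+$. Point number zero is at the origin.

No customer skips a no-purchase point, and at most $C$ customers make a purchase. Hence $Y^-\le Z(t)\le Y^+$. Both bounding vectors are independent of the product requests, so

$$\mathbb E[\Psi(Y^-)]\le F(U,t)\le\mathbb E[\Psi(Y^+)].$$

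Since $\mathbb E[Y^+]=t\lambda$ and $\Psi$ is concave, the upper bound follows.

For the lower bound, note that $\mathrm{Var}(Y_k^+)\le2\lambda_kt$ and $\mathbb E[Y_k^+-Y_k^-]\le C$. Let $\chi=\min\{1,\min_kY_k^-/(\lambda_kt)\}$. Monotonicity and concavity give $\Psi(Y^-)\ge\chi\Psi(t\lambda)$, while

$$1-\mathbb E[\chi]\le\sum_k\frac{\mathbb E[(\lambda_kt-Y_k^-)^+]}{\lambda_kt}\le K\left(\sqrt{\frac2{\underline\lambda t}}+\frac C{\underline\lambda t}\right)\le\epsilon.\qquad∎$$
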